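\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{asst}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\dH}{d_{\mathrm H}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf Minimax Optimal Learning of the Identified Set\\ in Nonparametric Instrumental Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonparametric instrumental variable regression when the instrument may fail to identify the structural function. Under a bound on its norm in a reproducing kernel Hilbert space, the functions compatible with the data distribution form an ellipsoid, the \emph{identified set}. Existing rates for kernel instrumental regression concern one point of this set, the minimum-norm solution. We determine, up to logarithms, the minimax rate for estimating the whole set in $L_2$ Hausdorff distance, with an unknown first stage and arbitrary sample sizes in the two stages. The upper bound holds for general kernels under a one-sided link condition. The matching lower bound holds over Sobolev classes in which the instrument has at most the dimension of the regressor. The rate has three terms, for the center, the radius and the shape of the set, and only the first is the classical rate of instrumental regression. The radius dominates for rough solutions, and the shape limits the rate for arbitrarily smooth ones. We also obtain the minimax rate for the sharp bounds on a single non-identified linear functional, and attain it with a one-pass kernel algorithm.
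\end{abstract}

\section{Introduction}
In \emph{nonparametric instrumental variable} (NPIV) regression \citep{newey}, an outcome $Y$, an endogenous regressor $X$ and an instrument $Z$ satisfy
\begin{equation}\label{eq:model}
Y=h_0(X)+U,\qquad \E[U\mid Z]=0 .
\end{equation}
Suppose that $h_0$ lies in the ball of radius $B$ of a reproducing kernel Hilbert space (RKHS) $\cH$. What the distribution of the data reveals about $h_0$ is that it belongs to the \emph{identified set}
\begin{equation}\label{eq:set}
\Theta\doteq\bigl\{h\in\cH:\ \|h\|_{\cH}\le B,\ \ \E[h(X)\mid Z]=\E[Y\mid Z]\bigr\}.
\end{equation}
The set is a single point if the instrument is complete. Completeness often fails when $Z$ is less rich than $X$, and it cannot be tested in general \citep{canay}.

\medskip\noindent
\citet{meunier} showed that the kernel instrumental variable (KIV) estimator of \citet{singh} converges in $L_2(X)$ without completeness. Its limit is the element $h_*$ of $\Theta$ with the smallest norm, and its rate is minimax optimal if the first-stage sample is sufficiently large. However, nothing in \eqref{eq:model} makes $h_*$ close to $h_0$. A causal conclusion follows from the model only if it holds throughout $\Theta$. This paper asks how well $\Theta$ itself can be learned.

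\medskip\noindent
Our contributions are the following.
\begin{itemize}
\item \textbf{The minimax rate for the identified set.} We prove upper and lower bounds in Hausdorff distance that match up to logarithms for every allocation of samples between the two stages. Suppose $\cH$ is a Sobolev space of order $\nu$, the ill-posedness has degree $\xi$, some solution has smoothness $s\in[\nu,2\nu+\xi]$, and $\dim Z=d'\le d=\dim X$. With $n$ observations the rate is
\begin{equation}\label{eq:intro}
\underbrace{n^{-\frac{s}{2s+2\xi+d'}}}_{\text{center}}
+\underbrace{n^{-\frac{4(s-\nu)}{4s+4\xi+d'}}}_{\text{radius}}
+\underbrace{n^{-\frac{\nu}{2\xi+d}}}_{\text{shape}} .
\end{equation}

\item \textbf{Two limits specific to the set.} At $s=\nu$, no estimator of $\Theta$ is uniformly consistent, even with a known first stage, although $h_*$ can then be learned at a polynomial rate. Smoothness beyond $s=2\nu+\xi$ does not improve the minimax rate.

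\item \textbf{Null-space perturbation without a spectral gap.} The shape of $\Theta$ is determined by the null space of an unknown compact operator. We prove that a link condition can replace the gap in a Davis--Kahan type bound, with optimal exponents.

\item \textbf{Sharp bounds on causal effects.} For a non-identified linear functional, we find the minimax rate for the endpoints of its identified interval. A one-pass primal--dual recursion attains it.
\end{itemize}

\subsection{Related Works}
For identified models, the minimax $L_2$ rate is given by \citet{chenreiss}, and \citet{kim} attain it with neural features. Without identification, \citet{bennett}, \citet{meunier} and \citet{baquet} derive strong-norm rates for a selected solution. We take from \citet{meunier} the link condition restricted to the identified component, and the operator-monotonicity argument that transfers the source condition. They also remark that a sharper treatment of the first stage would likely need a perturbation analysis of the identified subspace. Theorem~\ref{th:stab} provides one.

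Inference on partially identified NPIV models under a Sobolev norm bound was developed by \citet{santos}. \citet{cht} and \citet{cns} give upper bounds for set estimators formed by near-minimizers of a criterion, in finite and infinite dimension respectively. \citet{fh} bound linear functionals when $X$ and $Z$ are discrete, and \citet{frey} relates the diameter of the identified set to a testable form of completeness. Support functions of finite-dimensional convex identified sets can often be estimated at the parametric rate \citep{bm,ks}. To our knowledge, no minimax rate was previously known for the identified set of an ill-posed NPIV model.

The radius of $\Theta$ depends on a quadratic functional. The form of its rate, and the mixture used in its lower bound, are familiar from \citet{br}, \citet{butucea} and, for identified NPIV, \citet{bc}. Here the functional also involves an unknown null space. Our recursion is an averaged stochastic primal--dual method \citep{pj,dai}. We use it for its nearly exact unbiasedness, an idea related to the ordered products of independent observations of \citet{kv}.

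\section{Background}
\textbf{Kernels and operators.} Let $k_X$ be a measurable kernel with $k_X(x,x)\le1$. Its RKHS $\cH$ is assumed separable, with feature map $\phi$ and closed unit ball $\BB$. Unmarked norms and inner products are those of $\cH$ or operator norms, and $|\cdot|$ is the Euclidean norm. The law $\pi_X$ of $X$ is fixed and known; Remark~\ref{rem:marginal} relaxes this. Put
\[
C_X\doteq\E[\phi(X)\otimes\phi(X)],\qquad W\doteq C_X^{1/2},\qquad Af\doteq\E[f(X)\mid Z],\qquad r_0\doteq\E[Y\mid Z].
\]
Then $\|Af\|_{L_2}\le\|f\|_{L_2}=\|Wf\|\le\|f\|$. We write $N$ for the orthogonal projection of $\cH$ onto $\ker A$, and $P\doteq I-N$. The instrument is represented by fixed functions $\psi_1,\psi_2,\dots$. With $\psi^K\doteq(\psi_1,\dots,\psi_K)^\top$, let
\[
A_K:\cH\to\R^K,\qquad A_Kf\doteq\E[\psi^K(Z)f(X)].
\]

\noindent\textbf{Loss.} We denote by $\dH$ the Hausdorff distance for the $L_2(X)$ norm. The support function $\Phi_S(v)\doteq\sup_{h\in S}\langle h,v\rangle_{L_2}$ of a bounded set satisfies
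\begin{equation}\label{eq:support}
|\Phi_S(v)-\Phi_{S'}(v)|\le\|v\|_{L_2}\,\dH(S,S').
\end{equation}
A rate in $\dH$ therefore controls the sharp bounds on all weighted averages of $h_0$ at once.

\medskip\noindent\textbf{Data.} In the \emph{two-sample design} we observe two independent i.i.d.\ samples, $(\tilde x_i,\tilde z_i)_{i\le m}$ and $(z_i,y_i)_{i\le n}$. In the \emph{paired design} we observe $n$ i.i.d.\ triples, so that $m=n$ and $\tilde z_i=z_i$. Throughout, $n_0\doteq\min(m,n)$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on the fixed parameters of the assumptions.

\section{Identified Set Estimation with RKHS}
The following description of $\Theta$ is the hypercircle of optimal recovery \citep{gw}. It splits the problem into three parts.

\begin{proposition}\label{prop:geom}
If $\Theta\neq\emptyset$, then $\Theta=h_*+\rho N\BB$, where $h_*=Ph$ for any solution $h$ of $Ah=r_0$, and $\rho\doteq(B^2-\|h_*\|^2)^{1/2}$. For any $\Theta'=h'+\rho'N'\BB$ with $\rho'\ge0$ and $N'=I-P'$ an orthogonal projection,
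\[
\|h'-h_*\|_{L_2}\le\dH(\Theta,\Theta')\le\|h'-h_*\|_{L_2}+|\rho'-\rho|+B\max\{\|WPN'\|,\|WP'N\|\}.
\]
\end{proposition}

\subsection{The Estimator}\label{sec:est}
The estimator uses exponents $\beta,\gamma,p,q$ and a class $\cA$ of first-stage operators, all specified in the next two sections.

\medskip\noindent\textbf{Center and radius.} Given $\lambda\in(0,1]$, set
\[
K\doteq\lceil\lambda^{-q/\gamma}\rceil,\qquad t\doteq\sqrt\lambda,\qquad \ell\doteq\lfloor n_0/6\rfloor,\qquad \eta\doteq\frac{8\log n_0}{\ell t}.
\]
Starting from $(h^{(0)},g^{(0)})=(0,0)\in\cH\times\R^K$, compute for $i=1,\dots,3\ell$
\begin{equation}\label{eq:rec}
\begin{aligned}
h^{(i)}&=(1-\eta t)\,h^{(i-1)}+\eta\,\bigl(\psi^K(\tilde z_i)^\top g^{(i-1)}\bigr)\,\phi(\tilde x_i),\\
g^{(i)}&=(1-\eta t)\,g^{(i-1)}+\eta\,\bigl(y_i\,\psi^K(z_i)-h^{(i-1)}(\tilde x_i)\,\psi^K(\tilde z_i)\bigr).
\end{aligned}
\end{equation}
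Let $\check h_\lambda$ be the average of $h^{(i)}$ over $2\ell<i\le3\ell$. It is a kernel expansion, computable in $O(n_0^2+n_0K)$ operations. Let $\check h'_\lambda$ be the independent copy obtained from observations $3\ell+1,\dots,6\ell$. With
\[
\lambda_c\doteq n_0^{-\frac{\gamma}{\beta+\gamma-1+q}},\qquad \lambda_r\doteq n_0^{-\frac{\gamma}{\beta+\gamma-1+q/2}},
\]
put $\hat h\doteq\check h_{\lambda_c}$, and let $\hat\rho^2$ be $B^2-\langle\check h_{\lambda_r},\check h'_{\lambda_r}\rangle$ clipped to $[0,B^2]$.

\medskip\noindent\textbf{Shape.} Let $\hat A_Kf\doteq m^{-1}\sum_{i\le m}\psi^K(\tilde z_i)f(\tilde x_i)$. Choose $A'\in\cA$ that minimizes, to within $1/m$,
\begin{equation}\label{eq:dist}
\Delta(A',\hat A)\doteq\max_{1\le K,J\le m}\frac{\bigl\|(A'_K-\hat A_K)(C_X+J^{-1/p})^{-1/2}\bigr\|}{\sqrt{K+J}} .
\end{equation}
Let $\hat N$ be the projection onto $\ker A'$. The operators from $\cH$ to $\R^m$ form a separable space, so $A'$ can be chosen measurably from a countable subfamily. The estimator is
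\[
\hat\Theta\doteq\hat h+\hat\rho\,\hat N\BB .
\]

\section{Ill-posedness}
We measure the strength of the instrument as in \citet{meunier}.

\begin{asst}[Link condition]
For some $\gamma\ge1$ and $R>0$,
\begin{equation}\label{link}
R\,\|W^\gamma f\|\le\|Af\|_{L_2}\qquad\text{for all }f\in\ran P.\tag{LINK}
\end{equation}
\end{asst}
\noindent
The null space is unknown, and may be trivial or infinite-dimensional. No reverse inequality is assumed, and $A^*A$ need not commute with $C_X$.

\begin{remark}[The link condition as a substitute for a gap]
Without some restriction, $\Theta$ cannot be estimated uniformly. A direction that the instrument moves by an arbitrarily small amount is identified, yet it is statistically indistinguishable from a null direction. Subspace estimation usually excludes this by a spectral gap \citep{dk}, which a compact operator of infinite rank does not have. Condition \eqref{link} permits small singular values, but only in directions whose $L_2$ norm is small compared with their RKHS norm. Such directions contribute little to $\dH$.
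\end{remark}

\section{Minimax Optimal Learning Rates}
\subsection{Assumptions for Stage 1}

\begin{asst}[Instrument features]
For some $c_Z\ge1$ and all $K$,
\begin{equation}\label{dict}
c_Z^{-1}I\preceq\E[\psi^K(Z)\psi^K(Z)^\top]\preceq c_ZI,\qquad \sup_z|\psi^K(z)|^2\le c_ZK.\tag{DICT}
\end{equation}
\end{asst}

\begin{asst}[First-stage smoothness]
For some $q,B_Z>0$, all $K$ and all $f\in\cH$,
\begin{equation}\label{appz}
\operatorname{dist}_{L_2(Z)}\bigl(Af,\operatorname{span}\{\psi_1,\dots,\psi_K\}\bigr)\le B_ZK^{-\frac{\gamma}{2q}}\|f\|.\tag{APPZ}
\end{equation}
\end{asst}

\begin{asst}[Size of the RKHS]
For some $p\in(0,1]$ and $c_X\ge1$, all $v\in(0,1]$ and $\pi_X$-almost all $x$,
\begin{equation}\label{embx}
\|(C_X+v)^{-1/2}\phi(x)\|^2\le c_Xv^{-p}.\tag{EMBX}
\end{equation}
\end{asst}
\noindent
Condition \eqref{dict} holds for the trigonometric basis if $Z$ has a density bounded above and away from zero. If the $\psi_k$ are eigenfunctions of an instrument kernel, the conditions (EVDZ) and (SRCZ) of \citet{meunier} imply \eqref{appz} with $q=\gamma p_Z/\beta_Z$. Condition \eqref{embx} always holds with $p=1$. It holds with $p<1$ if $C_X$ has eigenvalues $O(i^{-1/p})$ and uniformly bounded $L_2$-normalized eigenfunctions. Thus $p$ measures the complexity of the regressor and $q$ that of the instrument. We write $\bar p\doteq\max(p,q)$.

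Let $\cA$ be the class of operators $A$ generated by laws of $(X,Z)$ that have marginal $\pi_X$ and satisfy \eqref{link}, \eqref{dict} and \eqref{appz}. The first theorem is deterministic.

\begin{theorem}[Stability of the null space]\label{th:stab}
Let $A,A'\in\cA$ have null-space projections $N=I-P$ and $N'=I-P'$. Suppose that $\delta\in(0,1/2]$ and
\begin{equation}\label{eq:close}
\bigl\|(A_K-A'_K)(C_X+J^{-1/p})^{-1/2}\bigr\|\le\delta\sqrt{K+J}\qquad\text{for all integers }K,J\ge1 .
\end{equation}
Then
\[
\max\{\|WPN'\|,\|WP'N\|\}\le C\sqrt{\log(1/\delta)}\,\Bigl(\delta^{\frac{\gamma+1}{2\gamma+q}}+\delta^{\frac1{\gamma-1+\bar p}}\Bigr).
\]
\end{theorem}

\subsection{Assumptions for Stage 2}
\begin{asst}[Source and moment conditions]
For some $\beta\ge1$, $0<B_X<B$ and $\sigma>0$,
\begin{gather}
Ah=r_0\ \text{ has a solution }h=W^{\beta-1}v\text{ with }\|v\|\le B_X,\tag{SRCX}\label{src}\\
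\E[Y^2\mid Z]\le\sigma^2.\tag{MOM}\label{mom}
\end{gather}
\end{asst}
\noindent
Condition \eqref{src} requires just one solution to be smooth. This may be $h_*$, as in \citet{meunier}, or $h_0$. Let $\cQ$ be the class of laws of $(X,Y,Z)$ with $A\in\cA$ that satisfy \eqref{src} and \eqref{mom}, and define
\[
\varepsilon_c\doteq n_0^{-\frac{\beta}{2(\beta+\gamma-1+q)}},\qquad
\varepsilon_r\doteq n_0^{-\frac{\beta-1}{\beta+\gamma-1+q/2}},\qquad
\varepsilon_s\doteq m^{-\frac1{2(\gamma-1+\bar p)}} .
\]

\begin{theorem}[Upper bound]\label{th:upper}
Let \eqref{embx} hold and $1<\beta\le\gamma+1$. In either design, for all sufficiently large $n_0$,
\[
\sup_{\cQ}\E\,\dH(\hat\Theta,\Theta)\le C(\log n_0)^{3/2}\,(\varepsilon_c+\varepsilon_r+\varepsilon_s).
\]
\end{theorem}

For a single functional $\langle f,h_0\rangle$, the shape step can be avoided. By Proposition~\ref{prop:geom}, its sharp bounds are $\theta_\pm\doteq\langle f,h_*\rangle\pm\rho\|Nf\|$. Moreover, $Pf$ is the minimum-norm solution for the artificial outcome $f(X)$. Let $\check f,\check f'$ be computed like $\check h_{\lambda_r},\check h'_{\lambda_r}$, with $(z_i,y_i)$ replaced by $(\tilde z_i,f(\tilde x_i))$. Let $\hat\rho_f^2$ be $\|f\|^2-\langle\check f,\check f'\rangle$ clipped to $[0,\|f\|^2]$, and put $\hat\theta_\pm\doteq\langle f,\check h_{\lambda_r}\rangle\pm\hat\rho\hat\rho_f$.

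\begin{theorem}[Sharp bounds on a functional]\label{th:func}
Let $1<\beta\le\gamma+1$, $c_f>0$ and $f\in W^{\beta-1}\BB$. In either design, for all sufficiently large $n_0$ and every law in $\cQ$ with $\|Nf\|\ge c_f$,
\[
\E|\hat\theta_\pm-\theta_\pm|\le C\sqrt{\log n_0}\;\varepsilon_r .
\]
\end{theorem}
\noindent
When $\beta\le2$, the condition $f\in W^{\beta-1}\BB$ holds for every weighted average $\langle v,h_0\rangle_{L_2}$ with $\|v\|_{L_2}\le1$. We prove optimality of both theorems in the following model.

\begin{example}[Sobolev model]\label{ex:sob}
Let $X$ be uniform on the torus $\mathbb T^d$, and let $Z$ take values in $\mathbb T^{d'}$ with $1\le d'\le d$. Let $k_X$ be the translation-invariant kernel with Fourier coefficients proportional to $(1+|l|^2)^{-\nu}$, where $\nu>d/2$ and $k_X(x,x)=1$. Let $(\psi_j)$ be the real trigonometric basis, ordered by increasing modulus of the frequency. Set
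\[
p=\frac d{2\nu},\qquad q=\frac{d'}{2\nu},\qquad \gamma=1+\frac\xi\nu,\qquad\beta=\frac s\nu .
\]
Then \eqref{embx} holds, and \eqref{appz} says that $Af$ is approximated as well as a function of smoothness $\nu+\xi$. A \emph{reference instrument} is obtained as follows. With probability $1/2$ let $Z=2(X_1,\dots,X_{d'})+V \pmod 1$, where $V$ is independent noise with Fourier coefficients $(1+|k|^2)^{-\xi/2}$. Otherwise let $Z$ be uniform and independent of $X$. Its null space consists of the functions whose Fourier coefficients vanish on $2\mathbb Z^{d'}\times\{0\}$. We write $N_0=I-P_0$ for the projection onto it.
\end{example}

\begin{theorem}[Minimax lower bound]\label{th:lower}
In Example~\ref{ex:sob} there are $R_0,B_0>0$, depending only on $(\nu,\xi,d,d')$, such that the following holds if $R\le R_0$, $B_Z\ge B_0$ and $c_Z\ge2$. In either design, for every $\beta\ge1$ and all sufficiently large $n_0$,
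\[
\inf_{\tilde\Theta}\sup_{\cQ}\E\,\dH(\tilde\Theta,\Theta)\ge c\,\Bigl(\varepsilon_c+\varepsilon_r+\varepsilon_s+m^{-\frac{\gamma+1}{2(2\gamma+q)}}\Bigr),
\]
where the infimum is over all estimators. If $f\in\cH$ and $\|N_0f\|\ge c_f>0$, then every estimator of $\theta_+-\theta_-$ has expected error at least $c\,\varepsilon_r$ under some law in $\cQ$ with $\|Nf\|\ge c_f$.
\end{theorem}
\noindent
For $1<\beta\le\gamma+1$, the minimax rate is therefore $\varepsilon_c+\varepsilon_r+\varepsilon_s$ up to logarithms, whatever the relative size of $m$ and $n$. For equal sample sizes all smoothness levels are covered.

\begin{corollary}\label{cor:sob}
Under the conditions of Theorem~\ref{th:lower}, let $m=n$, $s\ge\nu$ and $\bar s\doteq\min(s,2\nu+\xi)$. Up to a factor $C(\log n)^{3/2}$, the minimax Hausdorff risk is given by \eqref{eq:intro} with $\bar s$ in place of $s$.
\end{corollary}
\begin{proof}
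For $1<\beta\le\gamma+1$, substitute in Theorems~\ref{th:upper} and~\ref{th:lower}. For $\beta=1$ we have $\varepsilon_r=1$, and the estimator $\{0\}$ has loss at most $B$. For $\beta>\gamma+1$ the class is contained in that for $\beta=\gamma+1$. At that value $\varepsilon_r\le\varepsilon_c$, and $\varepsilon_c$ equals the last term of the lower bound.
\end{proof}

\begin{remark}[Comparison with the minimum-norm solution]
For $q=p$ and $m\ge n$, $\varepsilon_c$ is the rate of \citet{meunier} for $h_*$. Each of the three terms can dominate. For $d=d'=2$, $\nu=2$, $\xi=3$ and $m=n$, the exponent of the minimax rate is
\[
\frac{2s-4}{2s+7}\ \text{ if }2\le s\le s_0,\qquad \frac s{2s+8}\ \text{ if }s_0\le s\le4,\qquad\frac14\ \text{ if }s\ge4,
\]
where $s_0=(\sqrt{257}-1)/4\approx3.76$. In general, the center and radius terms involve the dimension of the instrument, while the shape term involves that of the regressor. Once $m\ge n$, additional first-stage data reduce only the shape term.
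\end{remark}

\begin{remark}[Comparison with level sets]
Criterion-function estimators relax the moment restriction by a tolerance. Consider the idealized version $\{h\in B\BB:\|Ah-r_0\|_{L_2}\le n^{-1/2}\}$, for the reference instrument and $r_0=0$. It contains a trigonometric function in $\ran P_0$ with frequency of order $n^{1/(2\nu+2\xi)}$ and $L_2$ norm of order $n^{-1/(2\gamma)}$, which is $L_2$-orthogonal to $\Theta$. In the numerical example above, its distance from $\Theta$ is thus at least of order $n^{-1/5}$. Our estimator achieves $n^{-1/4}$ up to logarithms when $s\ge4$.
\end{remark}

\begin{remark}[Unknown marginal]\label{rem:marginal}
The recursion \eqref{eq:rec} does not use $\pi_X$. For the shape step it suffices that $C_X$, and hence the assumptions, are defined through a known reference measure with respect to which $X$ has a bounded density. Only constants change in the proof of Theorem~\ref{th:upper}.
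\end{remark}

\section{Conclusion}
A link condition on the identified component is enough to learn the entire identified set of an NPIV model, provided one solution is smoother than the norm bound requires. In the Sobolev model we determined the optimal rate. Besides the classical inverse problem for the center, it contains a quadratic functional problem for the radius and a subspace problem for the shape.

Several questions remain. The bounds differ by a logarithmic factor, and we have no matching lower bound for rough first stages with $q>p$. The tuning uses the exponents of the class. Finally, the estimators of the center, the radius and individual bounds are explicit, but we do not give an efficient algorithm for minimizing \eqref{eq:dist}.

\appendix
\section*{Appendices}
Section~\ref{app:geom} proves Proposition~\ref{prop:geom}, and Section~\ref{app:stab} proves Theorem~\ref{th:stab}. Section~\ref{app:upper} contains an outline and the detailed proofs of Theorems~\ref{th:upper} and~\ref{th:func}. Section~\ref{app:lower} proves Theorem~\ref{th:lower}. Section~\ref{app:aux} states the standard results that we use.

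The squared norm of the projection of $Af$ onto the span of $\psi^K$ is $(A_Kf)^\top(\E\psi^K\psi^{K\top})^{-1}A_Kf$. Hence every $A\in\cA$ satisfies
\begin{equation}\label{eq:basic}
|A_Kf|\le\sqrt{c_Z}\,\|Af\|_{L_2},\qquad \|Af\|_{L_2}\le\sqrt{c_Z}\,|A_Kf|+B_ZK^{-\frac\gamma{2q}}\|f\| .
\end{equation}

\section{Proof of Proposition~\ref{prop:geom}}\label{app:geom}
The solutions of $Ah=r_0$ are the functions $h_*+f$ with $f\in\ran N$, and $\|h_*+f\|^2=\|h_*\|^2+\|f\|^2$. This gives the representation. By symmetry, $\Phi_\Theta(v)-\Phi_\Theta(-v)=2\langle h_*,v\rangle_{L_2}$, and likewise for $\Theta'$. The lower bound follows from \eqref{eq:support}.

For the upper bound, replacing $h'$ by $h_*$ and then $\rho'$ by $\rho$ moves $\Theta'$ by at most the first two terms. Any $f\in N'\BB$ is within $\|WPN'\|$ of $Nf\in N\BB$ in $L_2$. The same holds with $N$ and $N'$ exchanged, and $\rho\le B$. \qed

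\section{Proof of Theorem~\ref{th:stab}}\label{app:stab}
By symmetry it suffices to bound $\|WPN'\|$. We decompose $\ran N'$ according to its principal angles with $\ran N$. The link conditions for $A$ and $A'$ together force a direction with a large angle to be small in $L_2$. On such directions \eqref{eq:close} is more precise. Indeed, if $\|f\|\le1$ and $\|Wf\|\le w$ with $w\in(0,1]$, then taking $J=\lceil w^{-2p}\rceil$ gives
\begin{equation}\label{eq:local}
|(A_K-A'_K)f|\le2\delta\bigl(\sqrt K\,w+w^{1-p}\bigr).
\end{equation}

\noindent\textbf{Step 1: One block of angles.} Let $\Sigma\doteq N'PN'$, acting on $\ran N'$. For $\kappa\in\{1,\frac12,\frac14,\dots\}$, let $V_\kappa$ be its spectral subspace for the interval $(\kappa^2/4,\kappa^2]$. For $f\in V_\kappa\cap\BB$ put
\[
g\doteq Pf,\qquad g'\doteq P'Nf .
\]
Since $P'f=0$, we have $g'=-P'g$. Therefore
\[
\|g'\|\le\|g\|=\langle f,\Sigma f\rangle^{1/2}\le\kappa,\qquad g+g'=N'g=\Sigma f .
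\]
Define $\alpha\in[0,1]$ by
\[
\kappa\alpha^\gamma=\sup_{f\in V_\kappa\cap\BB}\max\{\|W^\gamma g\|,\|W^\gamma g'\|\}.
\]
Lemma~\ref{lem:op}(a) gives $\|Wg\|\le e\doteq\kappa\alpha$. We want to bound $e$, and may assume $\alpha>0$.

\medskip\noindent\textbf{Step 2: The block is small in $L_2$.} Every $f\in V_\kappa\cap\BB$ equals $\Sigma\tilde f$ for some $\tilde f\in V_\kappa$ with $\|\tilde f\|\le4\kappa^{-2}$. Applying Step~1 to $\tilde f$ gives $\|W^\gamma f\|\le8\alpha^\gamma/\kappa$. By Lemma~\ref{lem:op}(a), $\|Wf\|\le8\alpha\kappa^{-1/\gamma}$. Since $Nf=f-g$,
\begin{equation}\label{eq:w}
\max\{\|Wf\|,\|WNf\|\}\le\min(1,9w),\qquad w\doteq\min(1,\alpha\kappa^{-1/\gamma}).
\end{equation}

\noindent\textbf{Step 3: A self-bounding inequality.} Because $A'_Kf=0$ and $A_KNf=0$,
\[
A_Kg=(A_K-A'_K)f,\qquad A'_Kg'=(A'_K-A_K)Nf .
\]
Apply \eqref{link} and \eqref{eq:basic} to $g\in\ran P$ for $A$, and to $g'\in\ran P'$ for $A'$. With \eqref{eq:local} and \eqref{eq:w}, this yields for every $K$
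\[
R\kappa\alpha^\gamma\le18\sqrt{c_Z}\,\delta\bigl(\sqrt K\,w+w^{1-p}\bigr)+B_ZK^{-\frac\gamma{2q}}\kappa .
\]
Take $K=\lceil(2B_Z/R)^{2q/\gamma}\alpha^{-2q}\rceil\lesssim\alpha^{-2q}$. The last term is then at most half of the left side, so
\begin{equation}\label{eq:self}
e\lesssim\delta\bigl(\alpha^{1-\gamma-q}\,w+\alpha^{1-\gamma}\,w^{1-p}\bigr).
\end{equation}
By definition, $e\le\alpha\le w\le1$ and $\kappa w^\gamma\le\alpha^\gamma$. The latter inequality reads $\alpha\ge(ew^\gamma)^{1/(\gamma+1)}$. The exponents of $\alpha$ in \eqref{eq:self} are nonpositive, so we may substitute this lower bound. Each term becomes a monomial in $w\in[e,1]$, and is largest at $w=e$ or at $w=1$. Hence
\[
e\lesssim\delta\Bigl(e^{2-\gamma-\bar p}+e^{\frac{1-\gamma-q}{\gamma+1}}\Bigr),
\qquad\text{and so}\qquad
e\lesssim e_\delta\doteq\delta^{\frac1{\gamma-1+\bar p}}+\delta^{\frac{\gamma+1}{2\gamma+q}},
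\]
uniformly in $\kappa$.

\medskip\noindent\textbf{Step 4: Summation.} There are $O(\log(1/\delta))$ mutually orthogonal blocks with $\kappa>\delta$. By the Cauchy--Schwarz inequality, $WP$ has norm $O(\sqrt{\log(1/\delta)}\,e_\delta)$ on their sum. On the rest of $\ran N'$ we have $\Sigma\preceq\delta^2I$, so $WP$ has norm at most $\delta\le e_\delta$ there. \qed

\section{Proofs of Theorems~\ref{th:upper} and~\ref{th:func}}\label{app:upper}
\subsection{Analysis Outline}
Fix $\lambda\in(0,1]$, take $K,t,\ell,\eta$ as in Section~\ref{sec:est}, and write
\[
b\doteq\beta-1,\qquad u\doteq\lambda^{1/\gamma},\qquad D\doteq A_K^*A_K+\lambda,\qquad h_\lambda\doteq D^{-1}A_K^*A_Kh_*,\qquad \Lambda\doteq\frac K{(n_0\lambda)^2}.
\]
Note that $K\asymp u^{-q}$. Let $\Pi$ be the projection onto $\ran A_K^*\subseteq\ran P$. It has rank at most $K$, and both $\Pi$ and $P$ commute with $D$.

Lemma~\ref{lem:bias} bounds the error of $h_\lambda$. For the radius, $\lambda$ may have to be much smaller than $K/n_0$, the size of the error in a plug-in estimate of $D$. The recursion avoids such an estimate: each step uses a fresh observation, so its mean follows the population iteration exactly. Lemma~\ref{lem:rec} shows that it is stable down to $\lambda$ of order $\sqrt K\log n_0/n_0$. Lemma~\ref{lem:conc} supplies the hypothesis of Theorem~\ref{th:stab}.

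\subsection{Detailed Proof}
\begin{lemma}[Approximation error]\label{lem:bias}
Let $1\le\beta\le\gamma+1$. For every $\vartheta\in[0,\gamma]$ we have $\|W^\vartheta PD^{-\vartheta/(2\gamma)}\|\lesssim1$. Moreover,
\[
\lambda\langle h_*,D^{-1}h_*\rangle\lesssim u^b,\qquad\|h_\lambda-h_*\|_{L_2}^2\lesssim u^\beta,\qquad0\le\|h_*\|^2-\|h_\lambda\|^2\lesssim u^b .
\]
\end{lemma}
\begin{proof}
By \eqref{link}, \eqref{eq:basic} and the choice of $K$, we have $PW^{2\gamma}P\preceq CD$. Lemma~\ref{lem:op}(b) gives the first claim. Since $h_*=PW^bv$, taking adjoints gives $\|D^{-b/(2\gamma)}h_*\|\lesssim1$. As $b\le\gamma$,
\[
\lambda\langle h_*,D^{-1}h_*\rangle\lesssim\lambda\|D^{b/\gamma-1}\|\le u^b .
\]
Next, $h_*-h_\lambda=\lambda PD^{-1}h_*$. Using $\vartheta=1$ and $\beta\le2\gamma$, we get $\|W(h_*-h_\lambda)\|\lesssim\lambda\|D^{\beta/(2\gamma)-1}\|\le u^{\beta/2}$. The last claim follows from $0\preceq I-(I-\lambda D^{-1})^2\preceq2\lambda D^{-1}$.
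\end{proof}

\begin{lemma}[Mean and covariance of the recursion]\label{lem:rec}
Let $1\le\beta\le\gamma+1$. There is $c>0$ such that, if $n_0\ge12$ and $\Lambda\log^2n_0\le c$, then $\|\E\check h_\lambda-h_\lambda\|\lesssim n_0^{-4}$ and $\Cov(\check h_\lambda)\preceq\Sigma_1+\Sigma_2$, where
\[
\Sigma_1=\frac C{n_0}\,\Pi D^{-1},\qquad\Sigma_2\succeq0,\qquad\Tr\Sigma_2\lesssim\frac{u^b}{n_0\lambda}+\Lambda\log n_0 .
\]
\end{lemma}
\begin{proof}
Put $a\doteq\eta/t\asymp\log n_0/(n_0\lambda)$. Then $a^2K\asymp\Lambda\log^2n_0$, so both $a^2K$ and $a$ can be taken as small as we wish.

\medskip\noindent\textbf{Step 1: The mean.} On $\cH\oplus\R^K$ let
\[
M\doteq\begin{pmatrix}t&-A_K^*\\A_K&t\end{pmatrix},\qquad T\doteq I-\eta M,\qquad w_i\doteq(h^{(i)},g^{(i)}).
\]
Since $\E[Y\psi^K(Z)]=A_Kh_*$, the recursion reads, in either design,
\[
w_i=Tw_{i-1}+\eta\,(0,A_Kh_*)+\eta\,\zeta_i,
\]
where $\zeta_i=(\zeta_i^h,\zeta_i^g)$ are martingale differences. The operator $M-t$ is skew-adjoint, with squared norm at most $c_Z$. Hence $M^*M=\operatorname{diag}(D,A_KA_K^*+\lambda)$ and, for small $a$,
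\[
\|T\|^2\le(1-\eta t)^2+c_Z\eta^2\le1-\eta t,\qquad\|T^\ell\|\le e^{-\eta t\ell/2}=n_0^{-4}.
\]
The solution of $Mw=(0,A_Kh_*)$ is $w_\lambda=(h_\lambda,g_\lambda)$ with $g_\lambda=tA_KD^{-1}h_*$. Lemma~\ref{lem:bias} gives $|g_\lambda|^2\le\lambda\langle h_*,D^{-1}h_*\rangle\lesssim u^b$, and so $\|w_\lambda\|\lesssim1$. Since $\E w_i=(I-T^i)w_\lambda$, the claim about the mean follows. We also obtain
\begin{equation}\label{eq:means}
\|\E w_i\|\lesssim1\ \text{ for all }i,\qquad|\E g^{(i)}|^2\lesssim u^b+n_0^{-8}\ \text{ for }i\ge\ell .
\end{equation}

\noindent\textbf{Step 2: Stability.} Let $\alpha_i\doteq\|\Cov w_i\|$ and $\tau_i\doteq\Tr\Cov w_i$. For every fixed $x$,
\[
\E\bigl[h^{(i-1)}(x)^2\bigr]\le\|\E w_{i-1}\|^2+\alpha_{i-1}.
\]
The $i$th observation is independent of $w_{i-1}$, so we may integrate over $w_{i-1}$ first. With \eqref{dict} and \eqref{mom}, this gives the first of the bounds
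\begin{equation}\label{eq:noise}
\Cov\zeta_i^g\preceq C(1+\alpha_{i-1})I_K,\qquad\Tr\Cov\zeta^h_i\le c_Z\E|g^{(i-1)}|^2\le c_Z\bigl(|\E g^{(i-1)}|^2+\tau_{i-1}\bigr).
\end{equation}
The second follows from \eqref{dict} and $\|\phi\|\le1$. We also have
\begin{equation}\label{eq:block}
\Cov\zeta_i\preceq2\operatorname{diag}(\Cov\zeta_i^h,\Cov\zeta_i^g).
\end{equation}
Now $w_i-\E w_i=\eta\sum_{j\le i}T^{i-j}\zeta_j$ has uncorrelated terms, and $\eta^2\sum_{k\ge0}\|T\|^{2k}\le a$. Thus, for some constant $C_1$,
\[
\alpha_i\le C_1a\max_{j<i}(1+\alpha_j+\tau_j),\qquad\tau_i\le C_1a\max_{j<i}\bigl(K(1+\alpha_j)+\tau_j\bigr).
\]
Choose $c$ so that $3C_1a\le1$ and $2C_1a+3C_1^2a^2K\le1$. Induction from $\alpha_0=\tau_0=0$ gives
\begin{equation}\label{eq:stable}
\alpha_i\le1,\qquad\tau_i\le3C_1aK\qquad\text{for all }i .
\end{equation}

\noindent\textbf{Step 3: Averaging.} Let $\bar w$ be the average of $w_i$ over $2\ell<i\le3\ell$. Summing the geometric series gives
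\[
\bar w-\E\bar w=\frac1\ell\sum_{j=1}^{3\ell}G_j\zeta_j,\qquad G_j\doteq M^{-1}\bigl(T^{(2\ell+1-j)_+}-T^{3\ell+1-j}\bigr).
\]
Here $G_jG_j^*\preceq4(M^*M)^{-1}\preceq(4/\lambda)I$ for all $j$, and $\|G_j\|^2\le4n_0^{-8}/\lambda$ for $j\le\ell$. Insert \eqref{eq:block} in $\Cov\bar w=\ell^{-2}\sum_jG_j\Cov(\zeta_j)G_j^*$, and treat the two blocks separately.

The projection $\tilde\Pi\doteq\operatorname{diag}(\Pi,I_K)$ commutes with $M$, and $\operatorname{diag}(0,\Cov\zeta_j^g)\preceq C\tilde\Pi$. The $g$-blocks therefore contribute at most $C\ell^{-1}\tilde\Pi(M^*M)^{-1}$, whose $\cH$-component is bounded by $\Sigma_1$.

By \eqref{eq:means}, \eqref{eq:noise} and \eqref{eq:stable}, the $h$-blocks contribute an operator with trace at most
\[
\frac C{\ell\lambda}\Bigl(n_0^{-8}(1+aK)+u^b+n_0^{-8}+aK\Bigr)\lesssim\frac{u^b+aK}{n_0\lambda}.
\]
Let $\Sigma_2$ be its $\cH$-component, and note that $aK/(n_0\lambda)\asymp\Lambda\log n_0$.
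\end{proof}

\begin{lemma}[First-stage concentration]\label{lem:conc}
For $m\ge8$, with probability at least $1-1/m$, the selected operator $A'$ satisfies \eqref{eq:close} with $\delta=C\log m/\sqrt m$.
\end{lemma}
\begin{proof}
Fix $K,J\le m$. Let $v=J^{-1/p}$ and $S=\psi^K(Z)\otimes(C_X+v)^{-1/2}\phi(X)$. By \eqref{dict} and \eqref{embx},
\[
\|S\|^2\le c_Xc_ZKJ\lesssim m(K+J),\qquad\E SS^*\preceq c_Xc_ZJ\,I_K,\qquad\E S^*S\preceq c_ZK\,C_X(C_X+v)^{-1}.
\]
The two variance bounds also hold for $S-\E S$. Both have norm $O(K+J)$ and trace at most $c_Xc_ZKJ$. Apply Lemma~\ref{lem:bern} with $d_0\le2K$ and $x=C'\sqrt{m(K+J)}\log m$. For large $C'$ the failure probability is at most $8m^{-4}$.

A union bound over $K,J$ gives $\Delta(A,\hat A)\le C'\log m/\sqrt m$ with probability at least $1-1/m$. Since $A\in\cA$, we have $\Delta(A',A)\le2\Delta(A,\hat A)+1/m$. This proves \eqref{eq:close} for $K,J\le m$. If $K+J>m$, its left side is at most $2\sqrt{c_Z}\le\delta\sqrt m$ by \eqref{eq:basic}.
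\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
We bound the three terms of Proposition~\ref{prop:geom}. The terms involving $n_0^{-4}$ in Lemma~\ref{lem:rec} are negligible throughout, because $\lambda_c,\lambda_r\ge1/n_0$.

\medskip\noindent\textbf{Center.} For $\lambda=\lambda_c$ we have $n_0\lambda=u^{-b-q}$ and $\Lambda\asymp u^{2b+q}$, so Lemma~\ref{lem:rec} applies for large $n_0$. By Lemma~\ref{lem:bias} with $\vartheta=1$,
\[
\Tr(W\Sigma_1W)\lesssim\frac K{n_0}\|WPD^{-1/2}\|^2\lesssim\frac{Ku}{n_0\lambda}\asymp u^\beta .
\]
Therefore
\[
\E\|\hat h-h_*\|_{L_2}^2\lesssim u^\beta+u^{2b+q}\log n_0\le\varepsilon_c^2+\varepsilon_r^2\log n_0,
\]
where we used $\frac{b+q/2}{b+\gamma+q}\ge\frac b{b+\gamma+q/2}$.

\medskip\noindent\textbf{Radius.} For $\lambda=\lambda_r$ we have $n_0\lambda=u^{-b-q/2}$ and $\Lambda\asymp u^{2b}=\varepsilon_r^2$. Since $b>0$, Lemma~\ref{lem:rec} applies again. Together with Lemma~\ref{lem:bias} it gives
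\begin{equation}\label{eq:rad}
\Tr\Sigma_2\lesssim\varepsilon_r^2\log n_0,\qquad\Tr\Sigma_1^2\lesssim\Lambda\lesssim\varepsilon_r^2,\qquad\langle h_\lambda,\Sigma_1h_\lambda\rangle\lesssim\frac{u^b}{n_0\lambda}\le\varepsilon_r^2 .
\end{equation}
Let $\bar h$ and $\Gamma$ be the mean and covariance of $\check h_\lambda$. By independence, $\langle\check h_\lambda,\check h'_\lambda\rangle$ has mean $\|\bar h\|^2$ and variance $2\langle\bar h,\Gamma\bar h\rangle+\Tr\Gamma^2$. Moreover $\Tr\Gamma^2\le2\Tr\Sigma_1^2+2(\Tr\Sigma_2)^2$. Hence \eqref{eq:rad} and Lemma~\ref{lem:bias} yield
\begin{equation}\label{eq:quad}
\E\bigl(\langle\check h_\lambda,\check h'_\lambda\rangle-\|h_*\|^2\bigr)^2\lesssim\varepsilon_r^2\log n_0 .
\end{equation}
Since $|\hat\rho-\rho|\le|\hat\rho^2-\rho^2|/\rho$ and $\rho^2\ge B^2-B_X^2$, we conclude that $\E|\hat\rho-\rho|\lesssim\varepsilon_r\sqrt{\log n_0}$.

\medskip\noindent\textbf{Shape.} Apply Theorem~\ref{th:stab} on the event of Lemma~\ref{lem:conc}, and bound the shape term by $B$ on its complement. The first exponent of $\delta$ in that theorem is less than one. If the second exceeds one, its term is smaller than the first. The expected shape term is thus at most
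\[
C(\log m)^{3/2}\Bigl(m^{-\frac{\gamma+1}{2(2\gamma+q)}}+\varepsilon_s\Bigr).
\]
The first power of $m$ is at most $\varepsilon_c$, because $\beta\le\gamma+1$. If $m\le n_0^{\gamma+p+q}$, then $\log m\lesssim\log n_0$. For larger $m$ the whole expression is $O((\log n_0)^{3/2}n_0^{-1/2})$, and $n_0^{-1/2}\le\varepsilon_c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:func}]
The triple $(X,f(X),Z)$ satisfies \eqref{src} and \eqref{mom} with constants $1$, and its minimum-norm solution is $Pf$. The proof of \eqref{eq:quad} covers the paired design and uses neither $B$ nor \eqref{embx}. As $\|Nf\|^2=\|f\|^2-\|Pf\|^2\ge c_f^2$, it gives
\[
\E\bigl|\hat\rho_f-\|Nf\|\bigr|\lesssim\varepsilon_r\sqrt{\log n_0}.
\]
Now take $\lambda=\lambda_r$. Lemma~\ref{lem:bias} applied to this triple gives $\lambda\langle Pf,D^{-1}Pf\rangle\lesssim u^b$. By the Cauchy--Schwarz inequality,
\[
|\langle f,h_*-h_\lambda\rangle|=\lambda|\langle Pf,D^{-1}h_*\rangle|\lesssim u^b=\varepsilon_r .
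\]
The variance of $\langle f,\check h_\lambda\rangle$ is at most $Cn_0^{-1}\langle Pf,D^{-1}Pf\rangle+\Tr\Sigma_2\lesssim\varepsilon_r^2\log n_0$. Combining these bounds with the one for $\hat\rho$ proves the theorem, since $\hat\rho\le B$ and $\|Nf\|\le1$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
It suffices to obtain each term separately. In all laws below, $X$ and $Z$ are uniform and $Y\in\{-\sigma,\sigma\}$, so \eqref{dict} and \eqref{mom} hold. Each is an NPIV model with $U=Y-h_*(X)$. The link and approximation constants that we obtain depend only on $(\nu,\xi,d,d')$, and they define $R_0$ and $B_0$.

\medskip\noindent\textbf{Step 1: The reference instrument.} The noise $V$ of Example~\ref{ex:sob} exists. For $\xi=0$ take $V=0$. For $\xi>0$ take a Gaussian scale mixture, using $(1+|k|^2)^{-\xi/2}=\E e^{-G|k|^2}$ with $G\sim\mathrm{Gamma}(\xi/2,1)$. Let $\iota=0$ if $Z$ is drawn independently of $X$, and $\iota=1$ otherwise. We reveal $\iota$ to the estimator, which can only lower the minimax risk.

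Denote the reference operator by $A^0$. The functions $e_j(x)\doteq\psi_j(2x_1,\dots,2x_{d'})$ are $L_2$-orthonormal eigenfunctions of $C_X$, with eigenvalues $\mu_j\asymp j^{-1/q}$. We have $\E[\psi_j(Z)\mid X]=\tau_je_j(X)$ with $\tau_j\asymp\mu_j^{(\gamma-1)/2}$. Thus
\[
A^0f=\sum_j\tau_j\langle f,e_j\rangle_{L_2}\psi_j .
\]
The range of $P_0$ is the closed span of the $e_j$, and $P_0$ is also an orthogonal projection in $L_2$. On this range $\|A^0f\|_{L_2}\asymp\|W^\gamma f\|$, which gives \eqref{link}. Condition \eqref{appz} follows from $\tau_j^2\mu_j\lesssim j^{-\gamma/q}$.

\medskip\noindent\textbf{Step 2: Three families of models.} Let $K$ be a large integer, $u\doteq K^{-1/q}$ and $\beta'\ge1$. Let $c_1>0$ be a small constant. For $\omega\in\{-1,1\}^K$ put
\[
h_\omega\doteq c_1u^{\beta'/2}K^{-1/2}\sum_{j=1}^K\omega_je_{K+j}.
\]
Then
\begin{equation}\label{eq:signal}
\|W^{1-\beta'}h_\omega\|\lesssim c_1,\qquad\|h_\omega\|^2\asymp c_1^2u^{\beta'-1},\qquad\|A^0h_\omega\|_{L_2}^2\asymp c_1^2u^{\beta'+\gamma-1},
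\end{equation}
and $\|A^0h_\omega\|_\infty\lesssim c_1\sqrt{Ku}\le c_1$ because $q<1$. The following families are indexed by $h\in\{0\}\cup\{h_\omega\}$.

\smallskip\noindent\emph{Family I} ($\beta'=\beta$). Use the reference instrument, and let $\E[Y\mid X,Z,\iota]=A^0h(Z)$. Then $N=N_0$ and $h_*=h$, and \eqref{src} holds for small $c_1$.

\smallskip
In the other two families we give $(X,Z)$ the density $1+2f_0(x)A^0h(z)$ conditionally on $\iota=0$, where $f_0$ is specified below. For small $c_1$ this is a density with uniform marginals. The operator becomes
\[
A^hf=A^0\bigl(f+\langle f,f_0\rangle_{L_2}h\bigr).
\]
Since $\|h\|\le1$, it satisfies \eqref{appz} with twice the constant of $A^0$.

\smallskip\noindent\emph{Family II} ($\beta'=\beta$). Take $f_0=\sqrt2\cos(4\pi x_1)\in\ran P_0$, which is orthogonal to $h$ for large $K$. Let $\E[Y\mid X,Z,\iota]=c_2A^0f_0(Z)$ for a small constant $c_2>0$. The operator $A^h$ vanishes on $\ran N_0$. Also $|\langle f,f_0\rangle_{L_2}|\lesssim\|A^0f\|_{L_2}$, so $\|A^hf\|_{L_2}\ge\frac12\|A^0f\|_{L_2}$ for small $c_1$. Hence $N=N_0$ and \eqref{link} holds. The minimum-norm solution is $h_*=c_2(f_0-h)$, which satisfies \eqref{src} for small $c_2$.

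\smallskip\noindent\emph{Family III} ($\beta'=\gamma+1$). Take $f_0=\sqrt2\cos(2\pi x_1)\in\ran N_0$, and let $Y$ be an independent symmetric sign times $\sigma$. Then $h_*=0$, so \eqref{src} holds for every $\beta$. We have $\ker A^h=\ker F_h$, where
\[
F_hf\doteq P_0f+\langle f,f_0\rangle_{L_2}h .
\]
The orthogonal complement of this null space is the closed subspace
\[
\ran F_h^*=\{g+\langle g,h\rangle C_Xf_0:\ g\in\ran P_0\}.
\]
Let $f=g+\langle g,h\rangle C_Xf_0$ belong to it. By \eqref{eq:signal}, $|\langle g,h\rangle|\le\|W^{-\gamma}h\|\|W^\gamma g\|\lesssim c_1\|W^\gamma g\|$. For small $c_1$ it follows that $\|W^\gamma f\|\le2\|W^\gamma g\|$ and $\|A^hf\|_{L_2}\ge\frac12\|A^0g\|_{L_2}$. This proves \eqref{link}.

\medskip\noindent\textbf{Step 3: Separation and likelihoods.} Within each family the identified sets satisfy
\begin{equation}\label{eq:sep}
\dH(\Theta_h,\Theta_{h'})\gtrsim\|h-h'\|_{L_2}.
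\end{equation}
For Families I and II this follows from Proposition~\ref{prop:geom}. In Family III, a fixed positive multiple of $f_0-h$ lies in $\Theta_h$. The map $F_{h'}$ is $2$-Lipschitz in $L_2$, vanishes on $\Theta_{h'}$, and sends $f_0-h$ to $h'-h$. This gives \eqref{eq:sep}.

In each family only one of the two samples has a law that depends on $h$. Call its size $n'$, so that $n'=n$ in Family I and $n'=m$ otherwise. Let $L_h$ be the likelihood ratio of one of its observations with respect to $h=0$. It equals $1+YA^0h(Z)/\sigma^2$ in Family I, and $1+2\cdot\mathbf 1_{\iota=0}f_0(X)A^0h(Z)$ otherwise. In all cases
\begin{equation}\label{eq:lr}
\E_0[L_hL_{h'}]=1+c_3\langle A^0h,A^0h'\rangle_{L_2},\qquad c_3\in\{\sigma^{-2},2\}.
\end{equation}
For Families I and III, $L_h$ is also the likelihood ratio of a full triple. These two families therefore apply to the paired design, where Family II is not needed.

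\medskip\noindent\textbf{Step 4: The center and saturation terms.} Take $K=\lceil(n')^{q/(\beta'+\gamma-1+q)}\rceil$. By \eqref{eq:lr}, \eqref{eq:signal} and $\mathrm{KL}\le\chi^2$, the divergence of the data from their law under $h=0$ is at most
\[
Cc_1^2n'u^{\beta'+\gamma-1}\le Cc_1^2K .
\]
Lemma~\ref{lem:test}(a) and \eqref{eq:sep} provide at least $2^{K/8}$ models whose identified sets are at mutual distance $\gtrsim c_1u^{\beta'/2}$. For small $c_1$, Lemma~\ref{lem:test}(b) bounds the minimax risk below by a constant times $(n')^{-\beta'/(2(\beta'+\gamma-1+q))}$. Families I and II yield $\varepsilon_c$. Family III yields the last term of the theorem.

\medskip\noindent\textbf{Step 5: The radius term.} Use Families I and II with $K=\lceil(n')^{q/(\beta+\gamma-1+q/2)}\rceil$, and compare $h=0$ with the uniform mixture over $\omega$. We have $\langle A^0h_\omega,A^0h_{\omega'}\rangle_{L_2}=\sum_j\omega_j\omega_j'a_j$ with $0\le a_j\lesssim c_1^2u^{\beta+\gamma-1}/K$. By \eqref{eq:lr},
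\[
1+\chi^2\le\prod_{j=1}^K\cosh(c_3n'a_j)\le\exp\bigl(Cc_1^4(n')^2u^{2(\beta+\gamma-1)+q}\bigr)\le e^{Cc_1^4}\le2 .
\]
The radius $\rho$ is the same for all $\omega$. Its square differs from the value at $h=0$ by $\|h_\omega\|^2$ in Family I, and by $c_2^2\|h_\omega\|^2$ in Family II. The two radii thus differ by at least $cu^{\beta-1}$. By Lemma~\ref{lem:test}(c), applied to the family with $n'=n_0$, every estimator of $\rho$ has worst-case risk $\gtrsim\varepsilon_r$.

In both families $N=N_0$. For $v=\sqrt2\cos(2\pi x_1)$ we have $\Phi_\Theta(v)+\Phi_\Theta(-v)=2\rho\|C_Xv\|$. By \eqref{eq:support}, the lower bound for $\rho$ transfers to $\Theta$. It also transfers to $\theta_+-\theta_-=2\rho\|N_0f\|$, which proves the last statement of the theorem.

\medskip\noindent\textbf{Step 6: The shape term.} If $\gamma=1$, then $\varepsilon_s\le m^{-1/2}\le\varepsilon_c$ and there is nothing to prove. Let $\gamma>1$. For a large constant $C_2$ put
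\[
J\doteq\lceil C_2m^{p/(\gamma-1+p)}\rceil,\qquad u\doteq J^{-1/p},\qquad\tau\doteq u^{(\gamma-1)/2}.
\]
Let $v_1,\dots,v_J$ be the real trigonometric basis functions on $\mathbb T^d$ in positions $J+1,\dots,2J$. Their eigenvalues under $C_X$ are of order $u$. Set $v_\omega\doteq J^{-1/2}\sum_j\omega_jv_j$.

For large $J$ there are $\lfloor e^{J/20}\rfloor$ sign vectors such that
\[
\|v_\omega\|_\infty\lesssim\sqrt{\log J},\qquad|\langle v_\omega,v_{\omega'}\rangle_{L_2}|\le\tfrac12\quad(\omega\ne\omega').
\]
To see this, draw twice that many independently and uniformly. By Hoeffding's inequality a given pair violates the second property with probability at most $2e^{-J/8}$, so with probability tending to one no pair does. Also $\mathbb P(|v_\omega(x)|>y)\le2e^{-y^2/4}$ for each $x$, and $v_\omega$ has Lipschitz constant $O(J^{3/2})$. A union bound over a grid of polynomial size gives the first property with probability at least $7/8$ for each draw. By Markov's inequality, at least half of the draws have it with probability at least $3/4$.

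Give $(X,Z)$ the density $1+\tau v_\omega(x)\psi_2(z)$, which is nonnegative for large $m$. Let $Y$ be independent and symmetric, so that $h_*=0$. Then
\[
Af=\langle f,1\rangle_{L_2}+\tau\langle f,v_\omega\rangle_{L_2}\psi_2,
\]
and \eqref{appz} holds if $B_Z\ge1$. The range of $P$ is spanned by $1$ and $g\doteq C_Xv_\omega$. These two functions have orthogonal images under $A$, and also under $W^\gamma$. We have $\|W^\gamma1\|\le1=\|A1\|_{L_2}$. Since $\|g\|\asymp u^{1/2}$,
\[
\|Ag\|_{L_2}=\tau\|g\|^2\asymp u^{\gamma/2}\|g\|\asymp\|W^\gamma g\| .
\]
Hence \eqref{link} holds.

For $\omega\ne\omega'$, the function $f=v_{\omega'}-\langle v_\omega,v_{\omega'}\rangle_{L_2}v_\omega$ lies in the null space of model $\omega$. It satisfies $\|f\|\lesssim u^{-1/2}$ and $\langle f,v_{\omega'}\rangle_{L_2}\ge3/4$. Now $Bf/\|f\|\in\Theta_\omega$, whereas $\Theta_{\omega'}$ is $L_2$-orthogonal to $v_{\omega'}$. Therefore
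\[
\dH(\Theta_\omega,\Theta_{\omega'})\gtrsim u^{1/2}\asymp\varepsilon_s .
\]
In either design, the divergence of the data from their law under independence is at most $m\tau^2\le J/C_2$. Lemma~\ref{lem:test}(b) completes the proof. \qed

\section{Auxiliary Results}\label{app:aux}
\begin{lemma}\label{lem:op}
Let $S,S'$ be bounded positive semidefinite operators on a Hilbert space.
\begin{itemize}
\item[(a)] For $\gamma\ge1$ and every $f$, $\|Sf\|\le\|S^\gamma f\|^{1/\gamma}\|f\|^{1-1/\gamma}$.
\item[(b)] If $P$ is an orthogonal projection and $PSP\preceq S'$, then $PS^\vartheta P\preceq(S')^\vartheta$ for all $\vartheta\in[0,1]$.
\end{itemize}
\end{lemma}
\noindent
Part (a) is H\"older's inequality for the spectral measure. Part (b) combines the inequality $PS^\vartheta P\preceq(PSP)^\vartheta$ of \citet{hansen} with the L\"owner--Heinz theorem, as in \citet{meunier}.

\begin{lemma}[\citealp{tropp}, Theorem 7.3.1]\label{lem:bern}
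Let $S_1,\dots,S_m$ be i.i.d.\ centered random matrices with $\|S_i\|\le L$, $\E S_iS_i^*\preceq V_1$ and $\E S_i^*S_i\preceq V_2$. Put $v_0=\max(\|V_1\|,\|V_2\|)$ and $d_0=(\Tr V_1+\Tr V_2)/v_0$. For $x\ge\sqrt{mv_0}+L/3$,
\[
\mathbb P\Bigl(\Bigl\|\sum_iS_i\Bigr\|>x\Bigr)\le4d_0\exp\Bigl(-\frac{x^2/2}{mv_0+Lx/3}\Bigr).
\]
\end{lemma}
\noindent
In Lemma~\ref{lem:conc} we apply this on increasing finite-dimensional subspaces of $\cH$ and pass to the limit. The bounds on $L$, $v_0$ and $d_0$ do not depend on the subspace.

\begin{lemma}[see \citealp{tsy}, Chapter 2]\label{lem:test}
Consider estimation of a parameter with values in a pseudometric space.
\begin{itemize}
\item[(a)] (Varshamov--Gilbert) For $K\ge8$, the cube $\{-1,1\}^K$ contains at least $2^{K/8}$ points at pairwise Hamming distance at least $K/8$.
\item[(b)] (Fano) Let $Q_1,\dots,Q_M$, $M\ge16$, have parameters at pairwise distance at least $e$. If $\mathrm{KL}(Q_j,Q_0)\le\frac14\log M$ for some $Q_0$ and all $j$, then every estimator has expected loss at least $e/4$ under some $Q_j$.
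\item[(c)] (Le Cam) Let $\bar Q$ be a mixture of laws whose parameters are at distance at least $e$ from that of $Q_0$. If $\chi^2(\bar Q,Q_0)\le1$, then every estimator has expected loss at least $e/8$ under $Q_0$ or under one of these laws.
\end{itemize}
\end{lemma}

\end{document}
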